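\documentclass[twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Partial annealing supports an embedded pattern on every graph\\
only at integer temperature ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ising systems made of fixed ferromagnetic bonds, which embed a pattern,
and partially annealed Gaussian bonds of zero mean are studied on
general graphs. Spins and bonds have temperatures $T_S$ and $T_J$, with
$n=T_S/T_J>0$. It is proved that the annealed bonds never weaken the
pattern, whatever the graph, if and only if $n$ is an integer. The same
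condition characterizes the absence of reentrance. On disjoint compact
regions of the two-temperature plane that avoid integer $n$,
ferromagnetic, antiferromagnetic and paramagnetic behavior can be
prescribed freely on a sublattice of a suitably designed periodic
nearest-neighbor model on $\ZZ^2$. The mean product of three annealed
bonds around a triangle is nonnegative in all these systems exactly when
$n$ is an integer or $n\le 6+2\sqrt{13}$. For a fully connected pattern,
by contrast, the magnetization of a large system lies between its
equilibrium values at $T_S$ and $T_J$ for any arrangement of annealed
bonds.
\end{abstract}

\maketitle

\section{Introduction}

In models of learning and evolution, the interactions between spins
change slowly in response to the spins themselves. Partial annealing
\cite{PCS,DFM} describes this by giving the interactions their own
temperature $T_J$, different from the spin temperature $T_S$. Their
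distribution is then weighted by $Z^n$, where $Z$ is the spin partition
function and $n=T_S/T_J$. In the usual picture, positive $n$ removes
frustration and negative $n$ adds it \cite{DFM}. Integer values of $n$
enter only as a starting point for analytic continuation, and recent
work avoids even this step \cite{Albanese}.

Sakata and Hukushima \cite{SH} asked what such interactions do to a
pattern embedded in one part of the system. They coupled a mean-field
ferromagnet to a partially annealed spin glass. The slope of the
replica-symmetric phase boundary at the multicritical point showed
reentrance only for $n<n_c\simeq0.84$, and they concluded that above
$n_c$ the surroundings support the pattern. They also computed the mean
products of bonds around triangles, which came out nonnegative.

This suggests a question that does not refer to a particular
architecture. For which $n$ can partial annealing be relied on to
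support a pattern and to reduce frustration, however the spins are
wired? This amounts to asking for correlation inequalities at real $n$.
For quenched disorder, inequalities of Griffiths type are known on the
Nishimori line \cite{MNC}. At integer $n$ the replicated system is a
ferromagnet of Ashkin--Teller type \cite{Sherrington,Georges}, so the
classical inequalities \cite{GKS} apply. We know of no earlier result
that decides the question between the integers.

In this paper we show that the answer is the set of positive integers,
so that no threshold in $n$ exists. Away from the integers the failure
is complete. A finite network of ferromagnetic and unbiased annealed
bonds can imitate a single bond whose coupling is any continuous
function of the two temperatures, on any compact set that avoids integer
$n$. This gives periodic lattice models with prescribed phase diagrams,
and it reduces inequalities for averaged spin correlations to
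inequalities for single samples. For triangles of annealed bonds, the
outcome is that frustration can be favored exactly at non-integer
$n>6+2\sqrt{13}\simeq13.21$, that is, only when the bonds are cold. We
also show that the fully connected pattern of Ref.~\cite{SH} is
protected from any environment at every real $n\ge1$.

Several tools are borrowed. Series and parallel reduction of decorated
bonds is classical \cite{Fisher59}, and repeated transitions are well
known in models with competing fixed bonds \cite{FE,KMS,ZK}. Pei
\cite{Pei} recently proved reentrance for quenched $\pm J$ bonds on a
decorated square lattice. Simulation of one spin model by another is
developed in Ref.~\cite{DC}. In those works negative couplings are
supplied by hand or by quenched disorder. Here no bond has a negative
bare mean, and the annealing favors low free energy. The negative sign
comes from the branch points of $\cosh^n t$. This is analogous to the
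loss of positive definiteness under fractional entrywise powers of
matrices \cite{FH}.

The plan of the paper is the following. Section~\ref{sec:model} defines
the model and constructs the effective bonds. Section~\ref{sec:results}
treats the phase diagram, reentrance and frustration.
Section~\ref{sec:summary} gives a summary and open questions.

\section{Model and decimation method}
\label{sec:model}

A \emph{network} is a finite graph, possibly with parallel bonds, with
spins $S_i=\pm1$ on its sites. Each bond $e=ij$ is either a
\emph{pattern bond}, with a fixed value $J_e=\mu_e>0$, or an
\emph{annealed bond}. In the bare distribution, whose average is
$[\cdots]_0$, the annealed bonds are independent Gaussians of mean zero
and variance $v_e>0$. The numbers $\mu_e$ and $v_e$ do not depend on the
temperatures. With $\beta=1/T_S$ and $S_e=S_iS_j$, we set
\begin{equation}
Z=\sum_{\bm S}e^{\beta\sum_eJ_eS_e},\qquad
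[X]_n=\frac{[Z^nX]_0}{[Z^n]_0}.
\end{equation}
The thermal average at fixed $\bm J$ is $\av{\cdots}$, and
$\av{\cdots}_{\rm pat}$ is the thermal average with the annealed bonds
deleted. The model of Ref.~\cite{SH} is the case of a complete graph
whose pattern bonds form a complete subgraph. Throughout, $n>0$ is real,
and no continuation in $n$ is used.

In this section $D$ is a fixed compact subset of
\begin{equation}
\Omega=\{(\beta,n):\ \beta>0,\ n>0,\ n\notin\ZZ\}.
\end{equation}
A \emph{link} is a network with two terminal sites that stays planar
when the terminals are joined. Summing over the other spins leaves a
weight $Ae^{K\tau}$, where $\tau$ is the product of the terminal spins.
For a link we write
\[
\E X=[A^nX]_0/[A^n]_0 .
\]
Both $|K|$ and $|\log A|$ are at most a constant plus $\beta\sum|J_e|$.
The averages below are therefore finite and continuous in $(\beta,n)$.

Call $f\in C(D)$ \emph{realizable} if for all $s,\delta>0$ there is a
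link with
\begin{equation}
\E\,e^{s|K-f|}\le1+\delta\quad\text{on all of }D.
\label{eq:real}
\end{equation}
The set $\cA$ of realizable functions is closed under uniform limits. It
contains $\mu\beta$ for $\mu\ge0$. We shall prove that $\cA=C(D)$.

Two links in parallel have $A=A_1A_2$ and $K=K_1+K_2$. In series they
have weight $2A_1A_2\cosh(K_1+K_2\tau)$, so that $K=K_1\star K_2$ and
$A=A_1A_2B(K_1,K_2)$, where
\begin{align*}
x\star y&=\operatorname{artanh}(\tanh x\tanh y),\\
B(x,y)&=2(\cosh^2x+\sinh^2y)^{1/2}.
\end{align*}

\begin{lemma}\label{lem:sp}
If $f,g\in\cA$, then $f+g\in\cA$ and $f\star g\in\cA$.
\end{lemma}

\begin{proof}
Let $\E'$ be the product of the averages of the two links, and put
$\Delta=|K_1-f|+|K_2-g|$. In parallel, $\E=\E'$ and
$|K-f-g|\le\Delta$. In series, $x\star y$ and $\log B(x,y)$ are
$1$-Lipschitz in each variable, so
\[
\E e^{s|K-f\star g|}\le\frac{\E'e^{(s+n)\Delta}}{\E'e^{-n\Delta}}
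\le\big(\E'e^{(s+n)\Delta}\big)^2 .\qedhere
\]
\end{proof}

The next lemma amplifies an arbitrarily weak preference for one sign.

\begin{lemma}\label{lem:amp}
Suppose that some link has $\E\sinh nK\neq0$ everywhere on $D$, and let
$\chi:D\to\{\pm1\}$ be the sign of this average. Then $\chi f\in\cA$ for
every $f\in\cA$.
\end{lemma}

\begin{proof}
By compactness,
$\rho=\max_D(\E e^{-n\chi K}/\E e^{n\chi K})<1$. Put $M$ copies in
parallel and write their weight as $A_Me^{\chi X\tau}$. Connect this in
series with a link $(A',K')$ that approximates $f$. The total weight is
\[
Ae^{K\tau}=A_Me^XA'\,e^{\chi K'\tau}\big(1+e^{-2X-2\chi K'\tau}\big).
\]
With $W=e^{-2X+2|K'|}$, and using $|K|\le|K'|$, we get
\begin{gather*}
1\le A/(A_Me^XA')\le1+W,\\
|K-\chi K'|\le\min(W,2|K'|).
\end{gather*}
Let $\E'$ be the bare average weighted by $(A_Me^XA')^n$. Under $\E'$,
the variables $X$ and $K'$ are independent, $K'$ has the distribution
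belonging to its own link, and $\E'e^{-2nX}\le\rho^M$. Separating the
events $W\le w$ and $W>w$ gives
\begin{align*}
\E e^{s|K-\chi f|}&\le(1+w)^ne^{sw}\,\E'e^{s|K'-f|}\\
&\quad+(1+w^{-1})^n\rho^M\,\E'e^{s|K'-f|+2(n+s)|K'|}.
\end{align*}
Choose first the link $(A',K')$, then $w$ small, and finally $M$ large.
\end{proof}

A preference for the negative sign will come from
\[
c_k(n)=\frac{d^k}{dt^k}\cosh^nt\,\Big|_{t=0}.
\]
For integer $n$ this is a moment of a sum of $n$ random signs, and it is
positive for even $k$.

\begin{lemma}\label{lem:ck}
For all large even $k$ and all $(\beta,n)\in D$, $c_k(n)$ is nonzero and
has the sign of $(-1)^{k/2+1}\sin\pi n$.
\end{lemma}

\begin{proof}
The function $\cosh^nt$ is analytic in the disc $|t|<\pi$ slit along
$\pm i[\pi/2,\pi]$. On the right and left sides of the upper slit, at
$t=iy$, its values are $e^{\pm i\pi n}|\cos y|^n$. For even $k$ the two
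slits contribute equally to Cauchy's formula, which gives
\[
\frac{c_k(n)}{k!}=(-1)^{\frac k2+1}\frac{2\sin\pi n}{\pi}
\int_{\pi/2}^{\pi}\frac{|\cos y|^n}{y^{k+1}}dy+O(\pi^{-k})
\]
uniformly on $D$. The range $2\le y\le3$ contributes at least a positive
constant times $3^{-k}$ to the integral. Since $3<\pi$ and
$\min_D|\sin\pi n|>0$, the first term dominates.
\end{proof}

\begin{lemma}\label{lem:neg}
If $f\in\cA$, then $-f\in\cA$.
\end{lemma}

\begin{proof}
Let $k$ be large and even. Take a chain of sites $0,1,\dots,k$ joined by
pattern bonds $\mu$, with terminals $0$ and $k$. Add two hub spins. Join
the even sites to one hub and the odd sites to the other, by annealed
bonds $J_0,\dots,J_k$ of variance $v$. Drawing the hubs on opposite
sides of the chain shows that this is a link.

Let $Z_\tau=2Ae^{K\tau}$ be the partition function restricted to
$S_0S_k=\tau$. Then $\E\sinh nK$ has the sign of $[Z_+^n-Z_-^n]_0$. Put
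$\xi_i=\operatorname{sgn}J_i$, $x_i=\xi_{i-1}\xi_i$ and
$U=\sum_{i=0}^k|J_i|$. Exactly four spin configurations satisfy all the
annealed bonds, and in each of them $S_0S_k=\xi_0\xi_k=\prod_i x_i$.
Therefore
\[
e^{-\beta U}Z_\tau=4\cosh\Big(\beta\mu\sum_{i=1}^kx_i\Big)
\bm 1_{\{\prod x_i=\tau\}}+O\big(e^{-2\beta\min|J_i|}\big).
\]
Under the bare distribution weighted by $e^{n\beta U}$, the $x_i$ are
independent uniform signs. The weight increases with each $|J_i|$, so
$\min|J_i|\to\infty$ in probability as $v\to\infty$, uniformly on $D$.
Hence, uniformly on $D$,
\begin{equation}
\frac{[Z_+^n-Z_-^n]_0}{4^n[e^{n\beta U}]_0}\to
2^{-k}\sum_{\bm x}\Big(\prod_ix_i\Big)
\cosh^n\Big(\beta\mu\sum_ix_i\Big).
\label{eq:diff}
\end{equation}
The right side is a $k$th finite difference. It equals $(\beta\mu)^k$
times the average of $(\cosh^n)^{(k)}(\beta\mu\sum u_i)$ over
$\bm u\in[-1,1]^k$.

For $\mu$ small and then $v$ large, $\E\sinh nK$ thus has the sign
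$\chi_k$ of $c_k(n)$ on all of $D$. Lemma~\ref{lem:ck} gives
$\chi_k\chi_{k+2}=-1$. Apply Lemma~\ref{lem:amp} once with each of these
two chains.
\end{proof}

The basic example can be small. We have $c_4(1/2)=-1/4$ and
$c_{10}(3/2)=-6117/32$. At $n=3/2$, therefore, two extra spins make the
ends of a weak ferromagnetic chain of eleven spins prefer opposite
signs.

\begin{lemma}\label{lem:all}
$\cA=C(D)$.
\end{lemma}

\begin{proof}
Let $\cB$ be the set of $f$ such that $\lambda f\in\cA$ for all real
$\lambda$. By Lemmas~\ref{lem:sp} and \ref{lem:neg}, it is a closed
linear space containing the function $\beta$. It is an algebra, because
for $f,g\in\cB$ and integers $M\to\infty$,
\[
M\big\{(\lambda f/\sqrt M)\star(g/\sqrt M)\big\}\to\lambda fg
\]
uniformly. It remains to find an element that distinguishes values of
$n$.

A pattern bond of strength $1$ in parallel with an annealed bond of
variance $1$ has coupling $\beta y$, where $y$ is Gaussian with mean $1$
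and variance $1$. Put this pair in series with a pattern bond
$\lambda/M$, $\lambda>0$, and let $h=\lambda\beta/M$. Uniformly in $y$,
\[
K=h\tanh\beta y+O(h^3),\quad A=2\cosh\beta y\,\{1+O(h^2)\},
\]
and $|K|\le h$. Now take $M$ copies in parallel. Their coupling is
bounded by $\lambda\beta$. Under $\E$ it has variance $O(M^{-1})$ and
mean $\lambda\beta\varphi+O(M^{-2})$, where
\[
\varphi(\beta,n)=\frac{[\cosh^n\beta y\,\tanh\beta y]_0}
{[\cosh^n\beta y]_0}.
\]
Hence $\lambda\beta\varphi\in\cA$, and $\beta\varphi\in\cB$.

Pairing $y$ with $-y$ shows that $\varphi$ is the mean of
$\tanh y\tanh\beta y$ under the density proportional to
$e^{-y^2/2}\cosh y\cosh^n\beta y$ on $y>0$. Thus $\partial_n\varphi$ is
the covariance of this function with $\log\cosh\beta y$. Both functions
increase strictly, so $\partial_n\varphi>0$. The algebra $\cB$ therefore
separates the points of $D$ and vanishes nowhere. The Stone--Weierstrass
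theorem gives $\cB=C(D)$.
\end{proof}

The weight $Z^n$ couples all the bonds of a large network. We need to
know that a link still works inside such a network.

\begin{proposition}\label{prop:link}
Let $D\subset\Omega$ be compact, $f\in C(D)$ and $\eta,L,\beta_0>0$.
There is a link with the following properties.

(a) For some $R\ge3$ it is a subgraph of $\ZZ^2$ with terminals $(0,0)$
and $(R,0)$. Its other sites lie in the open square that has the segment
between the terminals as a diagonal.

(b) Its terminals are joined by a path of pattern bonds which by itself
has $K\ge L$ for all $\beta\ge\beta_0$.

(c) Let any network contain a family $\gamma$ of such links, built for
functions $f_e$, that meet each other and the rest of the network only
at terminals. With $\Delta_e=|K_e-f_e|$, we have on $D$
\begin{equation}
\Big[\prod_{e\in\gamma}e^{2\Delta_e}\Big]_n\le2^{|\gamma|},\qquad
\Big[\prod_{e\in\gamma}\Delta_e\Big]_n\le\eta^{|\gamma|}.
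\label{eq:insert}
\end{equation}
\end{proposition}

\begin{proof}
Fix $\mu>L/\beta_0$ and $s=2+\max_Dn$. By Lemma~\ref{lem:all}, take a
link approximating $f-\mu\beta$, and add a pattern bond $\mu$ in
parallel. This gives Eq.~(\ref{eq:real}) with $\delta$ as small as we
wish.

Next, split a site into two sites joined by a pattern bond $\mu'$,
distributing the old bonds between them. This multiplies $Ae^{K\tau}$ by
$e^{\beta\mu'}(1+W_\tau)$, where
$0\le W_\tau\le e^{-2\beta\mu'+2\beta\sum|J_e|}$ and the sum is over the
old bonds. By dominated convergence, the change in $\E e^{s|K-f|}$ tends
to zero uniformly on $D$ as $\mu'\to\infty$.

By finitely many planar splittings, make the terminals of degree one and
all other degrees at most three. Such a plane graph can be drawn along a
fine grid inside the square of (a). This only subdivides bonds, which is
a special case of splitting. Taking each new bond strong enough
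preserves Eq.~(\ref{eq:real}), with a slightly larger $\delta$, and
gives (a) and (b).

For (c), write $Z=Y\prod_{e\in\gamma}A_e$, where $Y$ depends on these
links only through the $K_e$. Let $Y_f$ be $Y$ with $K_e$ replaced by
$f_e$. Then $|\log(Y/Y_f)|\le\sum_\gamma\Delta_e$, and $Y_f$ is
independent of the links in the bare distribution. For nonnegative
functions $g_e$ it follows that
\[
\Big[\prod_{e\in\gamma}g_e(K_e)\Big]_n\le
\prod_{e\in\gamma}
\frac{\E\,g_e(K_e)e^{n\Delta_e}}{\E\,e^{-n\Delta_e}} .
\]
Each denominator is at least $1/(1+\delta)$ by Jensen's inequality. The
numerator is at most $1+\delta$ for $g_e=e^{2\Delta_e}$. It is at most
$\delta$ for $g_e=\Delta_e$, because
$\Delta e^{n\Delta}\le e^{(n+1)\Delta}-1$. For small $\delta$ this is
Eq.~(\ref{eq:insert}).
\end{proof}

\section{Results}
\label{sec:results}

The question of the Introduction has the following answer.

\begin{theorem}\label{thm:main}
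For $n>0$, the following statements are equivalent.

(i) $n$ is an integer.

(ii) $[\av{S_iS_j}]_n\ge\av{S_iS_j}_{\rm pat}$ for every network, all
sites $i,j$ and every $\beta$.

(iii) $[\av{S_iS_j}]_n$ is nondecreasing in $\beta$ for every network
and all sites $i,j$.

(iv) $[\prod_{e\in\ell}J_e]_n\ge0$ for every loop $\ell$ of every
network and every $\beta$.
\end{theorem}

That (i) implies the rest is a standard consequence of the replica
representation. With $\Sigma_e=\sum_{\alpha=1}^nS_e^\alpha$, the
replicas have weight
\[
\exp\Big(\beta\sum_{\rm pattern}\mu_e\Sigma_e
+\frac{\beta^2}{2}\sum_{\rm annealed}v_e\Sigma_e^2\Big).
\]
All the couplings are nonnegative. By the Griffiths--Kelly--Sherman
inequalities \cite{GKS}, the mean of any product of spins is then
nonnegative and nondecreasing in each coupling. Applied to $S_i^1S_j^1$,
this gives (ii) and (iii). Given the replicas, the annealed bonds are
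independent with means $\beta v_e\Sigma_e$, which gives (iv). The three
converses are proved, in stronger forms, in the following subsections.

\subsection{Phase diagram}

Place a copy of one link from Proposition~\ref{prop:link} on every edge
of the coarse lattice $R\ZZ^2$, rotating it for the vertical edges. By
(a), the result is a periodic nearest-neighbor model on $\ZZ^2$, with
some bonds absent. For a finite square $\Lambda\subset\ZZ^2$, we keep
the links on the edges of $R\Lambda$, with free boundary conditions. We
write $\sigma_x=S_{Rx}$, and $|x-y|$ for the lattice distance.

\begin{theorem}\label{thm:phase}
Let $D_{\rm F},D_{\rm A},D_{\rm P}$ be disjoint compact subsets of
$\Omega$, and let $0<\epsilon<1$ and $\beta_0>0$. There is a periodic
model of this kind such that, for every square $\Lambda$ and all
$x\ne y$ in $\Lambda$,
\begin{align}
[\av{\sigma_x\sigma_y}]_n&\ge1-\epsilon&&\text{on }D_{\rm F},
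\label{eq:F}\\
(-1)^{|x-y|}[\av{\sigma_x\sigma_y}]_n&\ge1-\epsilon
&&\text{on }D_{\rm A},\label{eq:A}\\
[\,|\av{\sigma_x\sigma_y}|\,]_n&\le\epsilon^{|x-y|}
&&\text{on }D_{\rm P}.\label{eq:P}
\end{align}
Moreover, for every $\beta\ge\beta_0$, the pattern alone has
$\av{\sigma_x\sigma_y}_{\rm pat}\ge1-\epsilon$, and the bound
(\ref{eq:F}) holds at every positive integer $n$.
\end{theorem}

\begin{proof}
Let $D$ be the union of the three sets, and let $f$ equal $L$, $-L$ and
$0$ on them, respectively. Use Proposition~\ref{prop:link} with
$\eta=\epsilon/8$. At fixed $\bm J$, the spins $\sigma$ form an Ising
model on $\Lambda$ with couplings $K_e$.

If $\sigma_x\ne\sigma_y$, there is a minimal cut $\gamma$ separating $x$
from $y$ whose edges all join opposite spins. Flipping one side of the
cut shows that this event has thermal probability at most
$\prod_{e\in\gamma}e^{-2K_e}$, whatever the signs of the couplings. On
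$D_{\rm F}$, its average is at most $(2e^{-2L})^{|\gamma|}$ by
Eq.~(\ref{eq:insert}).

A minimal cut of $j$ edges is a self-avoiding loop or path of the dual
lattice. It passes within distance $2j$ of $x$ or $y$, since otherwise
an uncut row near $x$ and an uncut column near $y$ would connect them.
There are thus at most $C_0^j$ such cuts, for an absolute constant
$C_0$. For large $L$,
\[
1-[\av{\sigma_x\sigma_y}]_n\le2\sum_{j\ge1}(2C_0e^{-2L})^j\le\epsilon .
\]
This is Eq.~(\ref{eq:F}). The substitution
$\sigma_x\to(-1)^{|x|}\sigma_x$ reverses every $K_e$, and the same
argument gives Eq.~(\ref{eq:A}).

For $D_{\rm P}$ we use two known bounds. Replacing all $K_e$ by $|K_e|$
does not decrease $|\av{\sigma_x\sigma_y}|$ \cite{Ginibre}. The
resulting correlation is at most the sum of $\prod\tanh|K_e|$ over
self-avoiding paths from $x$ to $y$ \cite{Fisher67}. Here
$|K_e|=\Delta_e$, so Eq.~(\ref{eq:insert}) gives
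\[
[\,|\av{\sigma_x\sigma_y}|\,]_n\le\sum_{j\ge|x-y|}(4\eta)^j
\le\epsilon^{|x-y|}.
\]

Finally, consider the pattern alone. Deleting all its bonds except the
paths in (b) can only lower its correlations. What remains is a
ferromagnet on $\Lambda$ with coupling at least $L$, to which the cut
estimate applies. The statement for integer $n$ follows from the
implication (i)$\Rightarrow$(ii).
\end{proof}

On $D_{\rm A}$ the annealed bonds replace the long-range order of the
embedded pattern by a different one. In particular, (ii) fails at every
non-integer $n$.

\subsection{Reentrant transition}

Fix a non-integer $n$ and finitely many disjoint compact intervals of
$\beta>0$. By Theorem~\ref{thm:phase}, each interval can be assigned any
of the three behaviors. On cooling, the pattern can therefore disappear
and return any prescribed number of times. In particular, (iii) fails.

One can also vary $T_J$ at fixed $T_S$. For a small $\delta$ and a large
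$n_0$, take
\[
D_{\rm A}=[\beta_0,\beta_1]\times
\{n\in(0,n_0]:\ \operatorname{dist}(n,\ZZ)\ge\delta\}.
\]
As the bonds of this one model are cooled, the embedded pattern appears
at $T_J=T_S,\,T_S/2,\,T_S/3,\dots$. Outside narrow windows around these
values, the order is antiferromagnetic throughout $\delta\le n\le n_0$.

The fully connected pattern of Ref.~\cite{SH} cannot be harmed in this
way when $n\ge1$. Let $m_*(T)$ be the largest solution of
$m=\tanh(J_0m/T)$, and let $m_-\le m_+$ be the two numbers $m_*(T_S)$
and $m_*(T_J)$.

\begin{theorem}\label{thm:cw}
Let the pattern bonds form a complete graph on $N$ spins, with
$\mu_e=J_0/N$, and let $m_1$ be the mean of these spins. The other spins
and the annealed bonds are arbitrary. For $\beta,n,\epsilon>0$ there are
$C,\theta>0$, depending only on $\beta J_0$, $n$ and $\epsilon$, such
that
\[
\big[\av{\bm 1\{|m_1|\notin[m_--\epsilon,\,m_++\epsilon]\}}\big]_n
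\le Ce^{-\theta N}.
\]
\end{theorem}

\begin{proof}
Let $Y(h)$ be the partition function with the pattern bonds replaced by
a factor $e^{hNm_1}$. The function $\psi(h)=(nN)^{-1}\log[Y(h)^n]_0$ is
even. We first show that $\psi'(h)$ lies between $\tanh h$ and
$\tanh nh$ for $h\ge0$.

For a pattern site $i$, write $Y=Y_i\cosh(h+u)$, where $u$ is the field
exerted on $S_i$ by the rest of the system. Reversing all annealed bonds
at $i$ preserves $Y_i$ and the bare distribution, and it sends $u$ to
$-u$. Hence $\psi'(h)$ is a weighted average, over sites and over
$u\ge0$, of
\[
g=\frac{\sum_\pm\cosh^{n-1}(h\pm u)\sinh(h\pm u)}
{\sum_\pm\cosh^n(h\pm u)} .
\]
The number $r=\{\cosh(h+u)/\cosh(h-u)\}^{n-1}$ lies between $1$ and
$e^{2(n-1)h}$, and
\[
\frac{1+g}{1-g}=e^{2h}\,\frac{re^u+e^{-u}}{re^{-u}+e^u}.
\]
The last fraction lies between $1$ and $r$, which proves the claim.

Put $\kappa=\beta J_0$ and $I(x)=e^{-N\kappa x^2/2}Y(\kappa x)$. Up to a
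constant factor, $Z=\int I(x)dx$. Given the spins, the auxiliary
variable $x$ is Gaussian with mean $m_1$ and variance $1/(N\kappa)$. It
is therefore enough to bound the probability of the set
\[
Q=\{|x|\le2:\ |x|\notin[m_--\epsilon/2,\,m_++\epsilon/2]\}.
\]
We have $[I(x)^n]_0=e^{nNG(x)}$ with
$G(x)=\psi(\kappa x)-\kappa x^2/2$. For $x\ge0$, $G'(x)/\kappa$ lies
between $\tanh\kappa x-x$ and $\tanh n\kappa x-x$. Integrating these
bounds gives $G\le\max_\pm G(m_\pm)-\theta'$ on $Q$, where $\theta'>0$
depends only on $\kappa,n,\epsilon$.

Cover $Q$ by $O(N)$ subintervals of length at most $1/N$, and let $p$ be
the thermal probability of one of them. Since
$|(\log I)'|\le3\kappa N$ on $[-2,2]$, $I$ varies by a bounded factor on
this scale. Hence
$[p^n]_n=[(pZ)^n]_0/[Z^n]_0\le C'e^{-n\theta'N}$. Finally,
$[p]_n\le([p^n]_n)^{1/\max(n,1)}$ because $0\le p\le1$. Summing over the
intervals completes the proof.
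\end{proof}

Neither bound can be improved. Without annealed bonds one gets
$m_*(T_S)$. If one extra spin is joined to every pattern spin and
$v\to\infty$ at fixed $N$, the pattern spins copy the signs of these
bonds up to a global flip. The signs have the Gibbs weight of the
pattern raised to the power $n$, which gives $m_*(T_J)$.

For this pattern, then, the boundary between harm and support is exactly
$n=1$. In the range $n_c<n<1$ of Ref.~\cite{SH}, reentrance is absent
near the multicritical point, but no environment raises the
magnetization above that of the isolated pattern.

\subsection{Frustration of triangles and longer loops}

At non-integer $n$, the annealing can impose any local state of the
spins. Let $p_{\bm J}$ be the thermal distribution of $k$ marked spins
at fixed $\bm J$.

\begin{corollary}\label{cor:univ}
Let $(\beta,n)\in\Omega$ and $\epsilon>0$, and let $p$ be a distribution
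on $\{\pm1\}^k$ with $p(\bm S)=p(-\bm S)$. There is a network with
$[\,\|p_{\bm J}-p\|_1]_n<\epsilon$. It has no triangles, and its marked
sites are at mutual distance at least three.
\end{corollary}

\begin{proof}
We may assume $p>0$. We first approximate $p$ by pair couplings of
either sign, using hidden spins as for Boltzmann machines \cite{LB}. For
each $\bm x\in\{\pm1\}^k$ with $x_1=1$, put
\[
u_{\bm x}=t_{\bm x}S_1+L\sum_{i\ge2}(x_iS_i-S_1).
\]
Add a new spin $S'$ with weight $e^{S'u_{\bm x}+S_1u_{\bm x}}$, which
involves only pair couplings and a constant. Summing over $S'$ gives
$1+e^{2S_1u_{\bm x}}$. As $L\to\infty$, this tends to
$1+e^{2t_{\bm x}}$ if $\bm S=\pm\bm x$, and to $1$ otherwise. Choose
$1+e^{2t_{\bm x}}$ proportional to $p(\bm x)$ and take $L$ large.

Now replace each coupling by a link from Proposition~\ref{prop:link},
with $D=\{(\beta,n)\}$. This changes the distribution by at most
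$\sum_e\Delta_e$ in norm, and $[\Delta_e]_n\le\eta$ is as small as we
wish.
\end{proof}

Thus, for a continuous function $\Psi$ and non-integer $n$, the
inequality $[\Psi(p_{\bm J})]_n\ge0$ holds on all networks if and only
if $\Psi(p)\ge0$ for every symmetric $p$. This lets us decide the sign
of the frustration parameters of Ref.~\cite{SH} on general graphs. They
are sums of $[J_{12}J_{23}J_{31}]_n$ over triangles. The parameters
$\Phi_{(2)}$ and $\Phi_{(3b)}$ involve three annealed bonds, while
$\Phi_{(3a)}$ involves one pattern bond and two annealed bonds. All of
them vanish in the bare distribution, and a negative value means that
annealing favors frustration.

\begin{theorem}\label{thm:frust}
Fix $\beta>0$ and $n>0$.

(a) The mean product around a triangle of three annealed bonds is
nonnegative in every network if and only if $n$ is an integer or
$n\le6+2\sqrt{13}$.

(b) The mean product around a triangle of one pattern bond and two
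annealed bonds is nonnegative in every network if and only if $n$ is an
integer.

(c) The mean product around every loop is nonnegative in every network
without pattern bonds if and only if $n$ is an integer.
\end{theorem}

\begin{proof}
Integer $n$ is covered by (i)$\Rightarrow$(iv), so let $n\notin\ZZ$. Put
$a=\av{S_1S_2}$, $b=\av{S_2S_3}$, $c=\av{S_3S_1}$ and $q=a^2+b^2+c^2$.

(a) Gaussian integration by parts replaces each annealed $J_e$ by
$v_e\,\partial/\partial J_e$ acting on $Z^n$. The product of two of the
three variables $S_e$ is the third, so
\begin{align}
[J_{12}J_{23}J_{31}]_n&=n\beta^3v_{12}v_{23}v_{31}\,[F]_n,
\label{eq:tri}\\
F&=1+(n-1)q+(n-1)(n-2)abc .\nonumber
\end{align}
For $n\le2$, write
\[
F=(1-q+2abc)+n\{q-(3-n)abc\}.
\]
The first term is the determinant of the correlation matrix, hence
nonnegative. The second is nonnegative because
$q\ge3|abc|^{2/3}\ge3|abc|$.

For $n>2$, $F$ can be negative only if $abc<0$. After a change of spin
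signs we may assume $a,b,c<0$. Then $(S_1+S_2+S_3)^2\ge1$ gives
$|a|+|b|+|c|\le1$. Hence $z=|abc|^{1/3}\le1/3$, and since $q\ge3z^2$,
\begin{align*}
F/z^3&\ge z^{-3}+3(n-1)z^{-1}-(n-1)(n-2)\\
&\ge16+12n-n^2 .
\end{align*}
The last expression is nonnegative exactly when $n\le6+2\sqrt{13}$.

Equality holds at $a=b=c=-1/3$, which is the uniform distribution on the
six ground states of an antiferromagnetic triangle. For
$n>6+2\sqrt{13}$, Corollary~\ref{cor:univ} therefore gives a network
with $[F]_n<0$. Add a triangle of annealed bonds on the marked sites. By
continuity, $[F]_n$ stays negative if their variances are small, and
Eq.~(\ref{eq:tri}) is negative.

(b) If $J_{12}=\mu$ is the pattern bond, the same integration by parts
gives
\[
[J_{12}J_{23}J_{31}]_n=n\beta^2\mu\,v_{23}v_{31}\,[a+(n-1)bc]_n .
\]
Use Corollary~\ref{cor:univ} with $(a,b,c)=(-1,0,0)$, and add a weak
triangle as before.

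(c) By Lemma~\ref{lem:ck}, choose an even $k\ge4$ with $c_k(n)<0$. Take
a loop $\ell$ of $k$ annealed bonds of variance $w$. Join its even and
odd sites to two hubs by annealed bonds of variance $v$. Integration by
parts gives
\[
\Big[\prod_{e\in\ell}J_e\Big]_n=w^k
\Big[\frac{\partial^k}{\prod_e\partial t_e}
\big\langle e^{\beta\sum_{e\in\ell}t_eS_e}\big\rangle^n
\Big|_{\bm t=0}\Big]_n .
\]
The expression inside the last bracket is a polynomial in thermal
correlations. Let $w\to0$ in this bracket and then $v\to\infty$. The
hubs become independent, and each site follows its hub with the sign
$\xi_i$ of its bond. The thermal average becomes
$\cosh(\beta\sum t_ex_e)$, where $x_{ij}=\xi_i\xi_j$. Since
$\prod_{e\in\ell}x_e=1$, the bracket tends to $\beta^kc_k(n)<0$.
\end{proof}

In the examples for (a) and (b), the added triangle is the only one in
the graph, so the summed frustration parameter is itself negative. Part
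(c) shows that (iv) fails at every non-integer $n$, which completes the
proof of Theorem~\ref{thm:main}.

\section{Summary and discussion}
\label{sec:summary}

For Ising spins with unbiased Gaussian annealed bonds, we have
determined when partial annealing supports an embedded ferromagnet
regardless of the graph. It does so exactly when $T_S$ is an integer
multiple of $T_J$. On compact sets of other temperatures, any continuous
effective coupling can be built. Triangles of annealed bonds keep their
tendency to be unfrustrated up to $n=6+2\sqrt{13}$, because of an
inequality that holds sample by sample. A fully connected pattern always
has a magnetization between those of the two baths.

These results bear on the use of replicas beyond mean-field theory.
Theorem~\ref{thm:phase} gives a two-dimensional model that is
ferromagnetically ordered at every positive integer $n$ and
antiferromagnetically ordered at any chosen non-integer value, however
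large. Order at all integer replica numbers thus does not imply order
between them, even far from the limit $n\to0$.

Our lattices are designed for the purpose. Both the pattern and the
variances are inhomogeneous, the unit cell depends on the prescribed
regions, and we have not estimated its size. We make no claim about the
homogeneous Edwards--Anderson model, or about the nature of the
transitions between the regions.

Two questions remain for networks without pattern bonds, where
Theorem~\ref{thm:frust}(c) applies but Proposition~\ref{prop:link} does
not. One is whether a triangle can have a negative mean product there.
The other is whether the spin-glass correlation $[\av{S_iS_j}^2]_n$
increases with every variance for all real $n\ge1$.

\end{document}
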